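# A Short Convergence Proof for Accelerated Multi-convex Alternating Optimization in Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The monotonous Deep Learning Alternating Minimization (mDLAM) algorithm of Wang, Li and Zhao trains a neural network one block at a time with Nesterov extrapolation. Their main theorem asserts that, under local strong convexity, the objective gap contracts every two iterations. Its proof has two drawbacks: 1) it passes through eight lemmas and the Kurdyka–Łojasiewicz property, and 2) it treats two varying quantities as constants. We give a short, self-contained proof based on one calculation for a single block update. It yields the two-step inequality under the conditions that the original proof uses tacitly. Explicit examples show that neither condition can be dropped, so the statement as printed is false. We also prove linear convergence without the sufficient decrease condition, for the unmodified algorithm, with two iterations replaced by a fixed number of iterations.

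## 1. Introduction

Alternating minimization trains a neural network by giving each layer its own variables and updating them in turn. The mDLAM algorithm of Wang, Li and Zhao [1] relaxes the activations to inequalities with a tolerance $\varepsilon$. It extrapolates every block and repeats an update without extrapolation if the objective $F$ fails to decrease.

Theorem 1 of [1] states that limit points are stationary in the weights. Theorem 2 of [1], the main result, concerns the gap $e_k$ between the $k$-th objective value and its limit. It states that if $F$ is locally strongly convex, then for every penalty parameter there are $\varepsilon>0$, $k_1$ and $0<C_1<1$ with
$$e_{k+1}\le C_1e_{k-1}\qquad(k>k_1).\tag{1}$$

The existing analysis leaves two difficulties. **1. The proof is long.** It estimates three kinds of variables separately, splits the estimates according to whether extrapolation is accepted, and then applies the Kurdyka–Łojasiewicz (KL) property. **2. Two uniformity conditions are used without proof.** The tolerance $\varepsilon$ is chosen from bounds on the iterates, so those bounds must not depend on $\varepsilon$. Also, the sufficient decrease coefficient $C_5$ of [1] is defined separately at each iteration but is then used as a constant.

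We handle all blocks and both outcomes of the acceptance test by one calculation. Our contributions are as follows:

- We prove Theorem 1 of [1], for all hyperparameters, without any sufficient decrease condition.
- We prove (1) under the two conditions just described. Given the first, we show that the second, in a two-step form, is also necessary for (1).
- We prove linear convergence without the second condition.
- We show that Theorem 2 of [1] fails if either condition is omitted.

Section 2 reviews related work, and Section 3 describes the model and the algorithm. Section 4 states the convergence results, Section 5 gives the examples, and Section 6 concludes. The proofs of the convergence results are in the appendix.

## 2. Related Work

**Convergence of alternating minimization for deep learning:** Wang et al. analyzed an ADMM training method with backtracking [2], and Zeng et al. analyzed block coordinate descent through the KL property [3]. Yan et al. extended mDLAM with further inertial steps [4]. The closest work is that of Xu, Bao and Xing [5], who recover the rate of mDLAM from a general KL theorem. They take the required two-step decrease inequality from [1], so their route contains the estimates of [1]. That inequality fails in our Example 1, although their general theorem is unaffected. Like [1] and [5], we finish by comparing a gap with its decrease over two iterations.

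**Proximal methods with extrapolation:** Our Lemma 1 is the proximal gradient inequality of Beck and Teboulle [6], used blockwise by Xu and Yin [7], with the curvature terms retained. Bounding the gap by a squared gradient goes back to Polyak [8]. Adding a squared step to the objective is a standard device, used by Ochs et al. [9] and by Wen, Chen and Pong [10]; the latter keep the extrapolation weights below a threshold.

For one strongly convex block, linear convergence is known for weights tending to one [11, 12], for a monotone variant [13], and for every constant weight in $[0,1)$ [14]. It is standard in that setting that curvature reduces the coefficient of the momentum term (see [14, Fact 3.2]). We use a matrix form of this effect to handle several blocks, varying step sizes and the acceptance test.

## 3. Model and Algorithms

| Notations | Descriptions |
|---|---|
| $u^k$ | All variables after $k$ iterations |
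| $u^{k,i}$ | The point reached from $u^k$ by updating blocks $1,\dots,i$ |
| $d^k$ | The step $u^k-u^{k-1}$ |
| $r_k$ | $\Vert d^k\Vert^2+\Vert d^{k+1}\Vert^2$ |
| $e_k$ | The gap $F(u^k)-F^*$, where $F^*=\lim_k F(u^k)$ |
| $\Vert v\Vert_M^2$ | $\langle Mv,v\rangle$ for a symmetric, possibly indefinite, $M$ |

*Table 1: Notations. Unmarked norms are Euclidean, and operator norms for linear maps.*

### 3.1 The Inequality-Constrained Problem

Consider a network with $L$ layers, input $a_0=x$, label $y$ and activations $h_l$. The loss $R(\cdot\,;y)$ and the regularizers $\Omega_l$ are real-valued, nonnegative and convex. Fix $\rho>0$ and $\varepsilon>0$.

**Problem 1.**
$$\min\ F=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\|z_l-W_la_{l-1}\|^2\quad\text{s.t. }\|a_l-h_l(z_l)\|_\infty\le\varepsilon\ \ (l<L).$$

The two standing assumptions are those of [1]. Appendix A recalls the definitions.

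**Assumption 1.** Each $h_l$ applies a continuous quasilinear function to every entry.

**Assumption 2.** $F$ is coercive on the feasible set.

List the blocks in the order of their updates, $u=(u_1,\dots,u_n)=(W_1,z_1,a_1,\dots,W_L,z_L)$, and write
$$F(u)=f(u)+\sum_{i=1}^n\psi_i(u_i).$$
Here $f$ is the penalty term, and each $\psi_i$ is an $\Omega_l$, the loss, or zero. The function $f$ is a polynomial, and it is a convex quadratic in each block. By Assumption 1, the feasible values of one block, with the others fixed, form a closed convex set.

### 3.2 Alternating Optimization

In this notation, Algorithm 1 of [1] reads as follows. Start from a feasible $u^0=u^{-1}$, and put
$$s_0=0,\qquad s_{k+1}=\frac{1+\sqrt{1+4s_k^2}}2,\qquad \omega_k=\frac{s_k-1}{s_{k+1}}.$$
Iteration $k$ updates the blocks $i=1,\dots,n$ in turn. With the other blocks fixed at their latest values, let $v=u_i^k$, let $X$ be the feasible set of block $i$, and let $H=H_i^k\succeq0$ be the Hessian of $f$ in that block.

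**1. Extrapolate and update.** Set $p=\omega_kd_i^k$ and compute
$$u_i^{k+1}=v+d=\arg\min_{w\in X}\ \langle\nabla_if(v+p),w\rangle+\frac\theta2\|w-v-p\|^2+\psi_i(w).\tag{2}$$

**2. Test.** If this does not strictly decrease $F$, recompute (2) with $p=0$.

In both cases $\theta$ is chosen so that the quadratic model majorizes $f$ at the new point. Since $f$ is quadratic in the block, this means
$$\|d-p\|_H^2\le\theta\|d-p\|^2.\tag{3}$$
For $z_l$ we have $H=\rho I$ and $\theta=\rho$. For $W_l$ and $a_l$, backtracking [2] multiplies a fixed positive trial value by a fixed factor until (3) holds. Below, $p$, $d$ and $\theta$ refer to the update that is kept.

## 4. Convergence Analysis

### 4.1 Convergence Properties

The first lemma obtains both a subgradient and a descent estimate from the same vector $\gamma$.

**Lemma 1 (One Block Update).** *Let $\Delta=F(u^{k,i-1})-F(u^{k,i})$, $\gamma=(\theta I-H)(p-d)$ and $S=\Delta+\langle\gamma,d\rangle$. Let $N$ be the normal cone of $X$ at $v+d$. Then $\gamma\in\partial_iF(u^{k,i})+N$, and*
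$$2\Delta\ge\theta\big(\|d\|^2-\|p\|^2\big)+b,\qquad\text{where}\quad b:=2S-\|d\|_H^2+\|p\|_H^2\ge0.\tag{4}$$

The second lemma shows that the steps vanish, even though an accepted update may decrease $F$ very little.

**Lemma 2 (Bounded Variables and Vanishing Steps).** *The values $F(u^k)$ are nonincreasing and converge, the points $u^{k,i}$ are bounded, and $d^k\to0$. There are constants $c,\Theta>0$ such that every update satisfies $\theta\le\Theta$, $\|H\|\le\Theta$ and*
$$c\Delta\ge\Theta\big(\|d\|^2-\|p\|^2\big)+b.\tag{5}$$

### 4.2 Convergence of the mDLAM Algorithm

**Theorem 1 (Convergence to a Stationary Point).** *For all $\rho,\varepsilon>0$ and every feasible starting point, the sequence $u^k$ has a limit point, and every limit point $u^*$ satisfies $0\in\partial_{\mathbf W}F(u^*)$, where $\mathbf W=(W_1,\dots,W_L)$.*

For a bounded set $D$, let $\varepsilon_D$ be the supremum of $\|a_l-h_l(z_l)\|_\infty$ over $u\in D$ and $l<L$. It is finite, and we set it to zero if $L=1$.

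**Theorem 2 (Linear Convergence Rate).** *Fix any $\rho>0$, and let $F$ be locally strongly convex within a bounded set $D$. Take any $\varepsilon>\varepsilon_D$, and suppose that $u^k\in D$ for all large $k$. Then $u^k$ converges to a point $u^*$, and the following hold.*

*(a) Inequality (1) holds for some $k_1$ and $0<C_1<1$ if and only if there is $\kappa>0$ with*
$$e_{k-1}-e_{k+1}\ge\kappa r_k\quad\text{for all large }k.\tag{6}$$

*(b) Suppose that the intermediate points $u^{k,i}$ also lie in $D$ for large $k$, which is automatic if $D$ is a neighborhood of $u^*$. Then, whether or not (6) holds, there is an integer $m\ge1$ with*
$$e_{k+m}\le\tfrac12e_k\quad\text{for all large }k.$$
*In particular, $e_k$ and $\|u^k-u^*\|$ decay geometrically.*

### 4.3 Discussion

**1. Theorem 2 versus the theorem of [1].** The proof in [1] applies local strong convexity at all late iterates, and chooses $\varepsilon$ above a bound that it treats as independent of $\varepsilon$. Our hypotheses on $D$ make this explicit. That proof also uses $e_k-e_{k+1}\ge C_5\|d^{k+1}\|^2$ with a constant $C_5>0$, which implies (6) with $\kappa=C_5$. Thus part (a) gives the conclusion of [1] under the conditions used there. It also shows that no weaker condition than (6) suffices. Part (b) needs no such condition.

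**2. Local versus global strong convexity.** One could instead read the hypothesis of [1] as strong convexity on every bounded set. This forces $L=1$, because otherwise $F$ is constant in $a_{L-1}$ when $W_L=0$. There are then no constraints, and Theorem 2 applies with $D$ any ball containing all the $u^{k,i}$.

Even the local hypothesis is restrictive. For $L\ge3$, the objective is constant on the lines $(a_1+tv,\ z_2+tW_2v)$, so $D$ must have empty interior. This limitation applies equally to [1].

## 5. Examples

This section is not used in the proofs. Both examples have $L=2$, scalar variables $u=(W_1,z_1,a_1,W_2,z_2)$, $\rho=1$ and backtracking trial value $1$. Both satisfy Assumptions 1 and 2, and both work for every $\varepsilon>0$.

### 5.1 The Two-Step Inequality Can Fail

**Example 1.** Take $x=0$, the ReLU activation, $u^0=(2,0,0,1,0)$ and
$$F=\Omega(W_1)+\tfrac12z_1^2+\tfrac12(W_2-1)^2+\tfrac12(z_2-W_2a_1)^2+\tfrac12z_2^2,$$
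where the even, strongly convex function $\Omega$ is constructed below. Then $F$ is strongly convex on a ball $D$ around $(0,0,0,1,0)$. The last four blocks never move, and the first uses $\theta=1$. Its extrapolated update $w_{k+1}$ is the unique solution of
$$\Omega'(w_{k+1})=g_{k+1},\qquad g_{k+1}:=w_k+\omega_k(w_k-w_{k-1})-w_{k+1}.$$

We prescribe the iterates and fit $\Omega$ to them. Let $\beta_j=(-100)^{-j}$ and $\delta_j=10^{-j}$. Put $w_{-1}=w_0=2$, $w_1=1$ and, for $j\ge1$,
$$w_{3j-1}=-(1+2\delta_j)\beta_j,\qquad w_{3j}=(1+\delta_j)\beta_j,\qquad w_{3j+1}=\beta_j.$$
Then $g_1=1$ and $(g_{3j-1},g_{3j},g_{3j+1})=(-P_j,Q_j,T_j)\beta_j$, where
$$\begin{aligned}P_j&=99-2\delta_j-100\,\delta_{j-1}\omega_{3j-2},\\ Q_j&=\omega_{3j-1}(99-2\delta_j)-2-3\delta_j,\\ T_j&=\omega_{3j}(2+3\delta_j)+\delta_j.\end{aligned}$$
By (8) below, $\omega_k$ is increasing and less than $1$ for $k\ge1$. Direct evaluation gives $\omega_1=0$, $\omega_2>0.28$, $\omega_3>0.43$ and $0.5<\omega_4<\omega_5<0.6$. Checking $j=1$, $j=2$ and $j\ge3$ separately, we obtain
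$$99>P_j>Q_j+1,\qquad Q_j>25,\qquad 1<T_j<3.$$
Hence $g_k$ has the sign of $w_k$. Moreover, for $k\ge1$ and the $j\ge0$ with $|k-3j|\le1$,
$$0<|w_k|-|w_{k+1}|\le|\beta_j|,\qquad |g_k|-|g_{k+1}|\ge|\beta_j|/100.$$

Let $\Omega'$ be the odd function that interpolates the points $(|w_k|,|g_k|)$, $k\ge1$, linearly and has slope $1$ beyond $1$. Set $\Omega(0)=0$. Then $\Omega'$ is continuous with slopes at least $1/100$, so $\Omega$ is even and strongly convex.

Since $|w_k|$ strictly decreases, every extrapolated update of $W_1$ is accepted. Therefore $W_1^k=w_k$ and $e_k=\Omega(w_k)$. Finally,
$$e_{3j-1}\ge\beta_j^2/200,\qquad e_{3j-1}-e_{3j+1}\le198\,\delta_j\beta_j^2.$$
So $e_{3j+1}/e_{3j-1}\to1$, and (1) fails for every $C_1<1$. Deleting the second layer gives the same failure with $L=1$ and a globally strongly convex $F$.

### 5.2 The Set $D$ Cannot Depend on the Tolerance

**Example 2.** Take $x=1$, $\Omega_l(W)=W^2/2$ and $R(z)=(z-1)^2/2$. Let $h$ be continuous and nondecreasing, with $h(-2^{-j})=2-2/j$ for $j\ge2$. Start from $u^0=(-\frac14,-\frac14,1,\frac13,\frac23)$, and write $a=a_1$, $w=W_2$. Minimizing the second-layer terms over $z_2$ and then over $w$ gives
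$$F\ge J(a,w):=\tfrac12w^2+\tfrac14(wa-1)^2\ge M(a):=\frac1{4+2a^2}.$$
Since $F(u^0)<\frac14$, the product $wa$ stays positive and bounded away from zero. Blocks move one at a time, so $a,w>0$ throughout and at all limit points.

By Lemmas 1 and 2, $\partial_wF=\partial_{z_2}F=0$ at every limit point, and hence $\partial_aF=-w^2/a<0$ there. Since $\gamma\to0$, Lemma 1 then forces $a^k=h(z_1^k)+\varepsilon$ for large $k$.

The first-layer updates are exact: $W_1^{k+1}=z_1^k/2$, and $z_1^{k+1}$ is the projection of $z_1^k/2$ onto an interval containing $z_1^k$. Thus $z_1^k\le z_1^{k+1}\le z_1^k/2$, and $z_1^k\le-2^{-k-2}$. For large $k$, the constraint $a^k\le h(z_1)+\varepsilon$ does not obstruct an increase of $z_1$, and the opposite constraint is slack. Hence $z_1^{k+1}=z_1^k/2$ eventually.

It follows that the iterates converge, with $a^*=2+\varepsilon$, $w^*=a^*/(2+a^{*2})$ and $F^*=M(a^*)$. But $a^k\le a^*-2/(k+2)$, so
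$$e_k\ge M(a^k)-M(a^*)\ge\mathrm{const}/k$$
with a positive constant.

At the limit, $J_{aa}>0$ and $\det\nabla^2J=(3a^{*2}-2)/\big(2(2+a^{*2})^2\big)>0$. The matrix $\nabla^2J$ is the Schur complement of the $z_2$ entry in the second-layer Hessian, and the first-layer Hessian is positive definite. So for every $\varepsilon$ the objective is strongly convex near the limit, yet convergence is sublinear.

## 6. Conclusion

One calculation for a block update suffices for the convergence analysis of mDLAM. It gives stationarity in the weights for all hyperparameters and identifies when the two-step inequality of [1] holds in a region of strong convexity with slack constraints. In such a region it also gives linear convergence when that inequality fails.

# Appendix

## A. Definitions

A function is *quasilinear* if its sublevel and superlevel sets are convex. It is *coercive* on a set if it tends to infinity as $\|u\|\to\infty$ in that set.

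Since $f$ is smooth and each $\psi_i$ is convex and finite, the subdifferential of $F$ is the product of the nonempty sets
$$\partial_iF(u)=\nabla_if(u)+\partial\psi_i(u_i).$$
As in [1], $F$ is *locally strongly convex within* a bounded set $D$ if, for some $\mu>0$,
$$F(u')\ge F(u)+\langle g,u'-u\rangle+\frac\mu2\|u'-u\|^2\qquad\text{for all }u,u'\in D,\ g\in\partial F(u).\tag{7}$$

## B. Main Proofs

**Proof of Lemma 1.** The optimality condition of (2) is
$$0\in\nabla_if(v+p)+\theta(d-p)+\partial\psi_i(v+d)+N.$$
Substituting $\nabla_if(v+p)=\nabla_if(v+d)-H(d-p)$ gives $\gamma\in\partial_iF(u^{k,i})+N$.

Expand the quadratic $f$ exactly at $v+d$, and use the convexity of $\psi_i$ and the fact that $v\in X$. This gives $\Delta\ge-\langle\gamma,d\rangle+\frac12\|d\|_H^2$. Thus $2S\ge\|d\|_H^2$, and so $b\ge0$.

With $A=\theta I-H$, condition (3) says that $\|d-p\|_A^2\ge0$. Therefore
$$2\Delta-2S=2\langle A(d-p),d\rangle=\|d\|_A^2-\|p\|_A^2+\|d-p\|_A^2\ge\|d\|_A^2-\|p\|_A^2,$$
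which is (4). ∎

**Proof of Lemma 2.** Every update has $\Delta\ge0$, either by the acceptance test or by (4) with $p=0$. So $F(u^k)$ is nonincreasing, and it converges because $F\ge0$. The points $u^{k,i}$ are feasible, hence bounded by Assumption 2.

Consequently the Hessians $H$ are bounded. Backtracking stops at the latest when $\theta\ge\|H\|$, so there are constants with $0<\theta_0\le\theta\le\Theta$ and $\|H\|\le\Theta$. Multiplying (4) by $\Theta/\theta\ge1$ and using $\Delta,b\ge0$ gives (5) with $c=2\Theta/\theta_0$.

For $k\ge1$ we have $1\le s_k\le k$ and $s_k^2=s_{k+1}(s_{k+1}-1)$. Hence
$$\omega_k=\Big(1-\frac1{s_k}\Big)\sqrt{1-\frac1{s_{k+1}}},\qquad \omega_k^2\le1-\frac1{k+1}.\tag{8}$$
Put $U_k=ce_k+\Theta\|d^k\|^2$. Summing (5) over the blocks and dropping $b$ gives
$$U_k-U_{k+1}\ge\frac{\Theta\|d^k\|^2}{k+1}.$$
Thus $U_k$ converges, and so does $\|d^k\|$. Also $\sum_k\|d^k\|^2/(k+1)<\infty$, so the limit of $\|d^k\|$ is zero. ∎

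**Proof of Theorem 1.** Limit points exist by Lemma 2. Suppose that $u^{k+1}\to u^*$ along a subsequence. Since $d^k\to0$, we have $u^{k,i}\to u^*$ and $\gamma\to0$ along it. A weight block is unconstrained, so Lemma 1 gives
$$\gamma-\nabla_if(u^{k,i})\in\partial\psi_i(u_i^{k+1}).$$
The graph of $\partial\psi_i$ is closed. Passing to the limit gives $0\in\partial_iF(u^*)$. ∎

**Proof of Theorem 2.** Throughout, $k$ is large. Since $\varepsilon>\varepsilon_D$, $d^k\to0$ and the $h_l$ are continuous, every $u^{k,i}$ satisfies the constraints strictly. Hence $N=\{0\}$ in Lemma 1.

The vectors $\gamma+\nabla_if(u^{k+1})-\nabla_if(u^{k,i})$, for $i=1,\dots,n$, are therefore the blocks of a subgradient $g^{k+1}\in\partial F(u^{k+1})$. We have $\|\gamma\|\le\Theta(\|d^k\|+\|d^{k+1}\|)$, and $\nabla f$ is Lipschitz on bounded sets. So $\|g^{k+1}\|^2=O(r_k)$, and in particular $g^k\to0$.

Let $u^j\to u^*$ along a subsequence. Apply (7) with $(u,u')=(u^{k+1},u^j)$ and with $(u,u')=(u^j,u^k)$, and let $j\to\infty$. Completing the square in the first case, we obtain
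$$e_{k+1}\le\frac{\|g^{k+1}\|^2}{2\mu},\qquad \frac\mu2\|u^k-u^*\|^2\le e_k.\tag{9}$$
Thus $u^k\to u^*$. Since $e_k$ is nonincreasing, (9) also gives a constant $K>0$ with
$$e_{k+1}\le Kr_k,\qquad r_k\le Ke_{k-1}.\tag{10}$$

(a) If (6) holds, then $\kappa e_{k+1}\le K(e_{k-1}-e_{k+1})$ by (10). This is (1) with $C_1=K/(K+\kappa)$. Conversely, (1) and (10) give
$$e_{k-1}-e_{k+1}\ge(1-C_1)e_{k-1}\ge(1-C_1)r_k/K.$$

(b) Apply (7) with $u=u^{k,i}$, $u'=u^{k,i-1}$ and a subgradient whose $i$-th block is $\gamma$. This gives $2S\ge\mu\|d\|^2$. Put $G_k=\Theta I-\operatorname{diag}(H_1^k,\dots,H_n^k)$, so that $0\preceq G_k\preceq\Theta I$. Each $p$ equals $td_i^k$ for some $t\in[0,1]$, so summing (5) over the blocks yields
$$c(e_k-e_{k+1})\ge\|d^{k+1}\|_{G_k}^2-\|d^k\|_{G_k}^2+\mu\|d^{k+1}\|^2.$$
The Hessians are polynomials in bounded variables whose steps tend to zero. Hence $\|G_{k+1}-G_k\|\le\mu/2$ for large $k$, and $\Phi_k:=ce_k+\|d^k\|_{G_k}^2$ satisfies
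$$\Phi_k-\Phi_{k+1}\ge\frac\mu2\|d^{k+1}\|^2.$$
Together with (10), this gives
$$\Phi_{k-1}-\Phi_{k+1}\ge\frac\mu2r_k,\qquad\Phi_{k+1}\le(cK+\Theta)r_k.$$
As in (a), it follows that $\Phi_{k+1}\le q\,\Phi_{k-1}$ for a constant $q<1$.

Finally, $\|d^{k+1}\|^2\le r_{k+1}\le Ke_k$ by (10). So for every $j\ge0$,
$$c\,e_{k+2j+1}\le\Phi_{k+2j+1}\le q^j\Phi_{k+1}\le q^j(c+\Theta K)\,e_k.$$
Choose $j$ with $q^j(c+\Theta K)\le c/2$, and set $m=2j+1$. The geometric decay of $\|u^k-u^*\|$ follows from (9). ∎
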